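# One Spare Behavior Suffices for Off-policy Reinforcement Learning in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Off-policy integral policy iteration (IPI) evaluates a policy from trajectory segments of a fixed length $\Delta t$ generated by other policies, called behaviors. Lee and Sutton (2017) stated that $m+1$ behaviors determine the solution when the dynamics is affine in an $m$-dimensional action. This paper shows that the statement is false and that the right number is $m+2$. Under a Lie rank condition, one spare behavior removes all aliasing for every sufficiently small fixed $\Delta t$, with Lipschitz stability and from local data. The condition holds for almost every polynomial environment with $m+2$ constant actions. It also holds for every analytic, strongly accessible environment without redundant equilibrium actions, using almost any $m+2$ polynomial feedbacks in general position. The same estimate shows that a decision process with discrete time and finitely many actions determines the underlying problem with continuous time and continuous actions. That problem can therefore be learned at a nearly parametric rate, with no discretization bias. For the inverted pendulum, any three torques suffice.

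*Key words:* reinforcement learning, off-policy evaluation, continuous time and space, aliasing, identifiability, Lie brackets

## 1 Introduction

A reinforcement learning (RL) problem in continuous time and space (CTS) allows the agent to choose from a continuum of actions at every instant. Its data are usually much coarser: a few behaviors are tried, and each is summarized over windows of one length $\Delta t$. Two different problems may then produce the same data, which is called *aliasing*. This paper asks how many behaviors are needed to exclude it.

### 1.1 Off-policy IPI and Aliasing in CTS

Building on Baird (1993), Doya (2000), and Lee, Park, and Choi (2015), Lee and Sutton (2017) proposed several off-policy IPI methods. Integral advantage PI (IAPI) and integral Q-PI (IQPI) explore all actions. Integral C-PI (ICPI) explores only $m+1$ actions when the dynamics is control-affine. Their Theorem 7 states that all these methods reproduce on-policy IPI. Its proof rests on their Claim C.1, that a function vanishes if its integrals over all windows of length $\Delta t$ vanish. This overlooks oscillations of period $\Delta t$, and Example 1 below refutes the theorem itself.

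Later work typically uses windows of all lengths (Jia and Zhou, 2023) or accepts an error depending on $\Delta t$. In particular, Zhu, Zhang, and Zhang (2025) and Yao, Zhang, Yang, and Zhu (2026) point to non-identifiability and solve surrogate equations with a discretization error.

Exact identification is known under spectral or global hypotheses. Yue, Thunberg, and Gonçalves (2016) treated linear systems. Zeng, Yue, Mauroy, Gonçalves, and Yuan (2024) treated autonomous nonlinear systems with a suitable Koopman-invariant subspace. Rigidity results for centralizers use the long-time dynamics (Kopell, 1970; Palis, 1974). In the negative direction, Sontag, Wang, and Megretski (2009) showed that sampled inputs with one amplitude and one period need not identify a bilinear system. The results below need no parametric or band-limited dependence on the state, and no hypothesis on the long-time dynamics.

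### 1.2 Contributions and Organization

The main contributions are as follows.

1. With $m+1$ behaviors in general position, identification fails near every state at which one of them moves (Section 2).
2. One more behavior gives a Lipschitz stability estimate under a Lie rank condition (Theorem 1). More generally, $p+1$ behaviors suffice for $p$ known action features, so non-affine dynamics are covered.
3. The rank condition can be met in every analytic, strongly accessible control-affine environment without redundant equilibrium actions (Theorem 2). This gives a necessary and sufficient condition for identification by finitely many behaviors (Corollary 1).
4. The equivalence of on- and off-policy evaluation is restored. Moreover, the sampled transitions and rewards alone determine the CTS problem, and $N$ noisy samples recover it with error $O(N^{-1/2+\varepsilon})$ at a fixed $\Delta t$ (Section 4).

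Section 5 treats the inverted pendulum.

The phenomenon resembles Delsarte's two-radius theorem (see Zalcman, 1980), but no Fourier analysis is available here. The proof combines two known ideas. One is the exterior-normal argument of Bony (1969), in the form given by Hörmander (1990, Section 8.5). The other is that composition with a contraction damps high derivatives, as in the theory of transfer operators (Ruelle, 1989). Theorem 2 is in the spirit of the genericity results of Lobry (1972) and Coron (1994).

**Notations and Terminologies.** Smooth means $C^\infty$. For a compact set $K$, $\|g\|_{s,K}$ is the largest norm on $K$ of a partial derivative of $g$ of order at most $s$. For a family $(g_j)$, the maximum is also taken over $j$. The Lie bracket is $[Y,Z]=\nabla Z\,Y-\nabla Y\,Z$, and $e^{tY}$ is the local flow of $Y$. Except in Section 4.3, constants $C$ are independent of $\Delta t$.

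## 2 Preliminaries

### 2.1 RL Problem and Behaviors

The state space is $\mathbb R^n$, and the action space $\mathcal U\subseteq\mathbb R^m$ has nonempty interior. The environment is $\dot X_\tau=f(X_\tau,U_\tau)$ with $f$ smooth. For a reward $R$ and $\gamma\in(0,1]$, the value function and the Hamiltonian are
$$
v_\pi(x)=\int_0^\infty\gamma^\tau R(X_\tau,\pi(X_\tau))\,d\tau,\qquad h(x,u,\nabla v)=R(x,u)+\nabla v\,f(x,u).
$$
The environment is *control-affine* if $f(x,u)=f_{\rm d}(x)+F_{\rm c}(x)u$. In the $u$-AC setting of Lee and Sutton (2017), one also has $R=R_0(x)-S(u)$ with $S$ strictly convex. The improved policy is then $\sigma(c_\pi)$, where $\sigma=(\nabla S)^{-1}$ and $c_\pi=F_{\rm c}^T\nabla v_\pi^T$.

Data are collected in a connected open set $\Omega\subseteq\mathbb R^n$ under smooth stationary behaviors $\mu_1,\dots,\mu_k:\Omega\to\mathcal U$. A constant behavior is called a *held action*. For any function $g(x,u)$, write
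$$
g_j(x)=g(x,\mu_j(x)),
$$
and let $\|g\|_{s,K}$ be the norm of the family $(g_j)$. The local flow of $f_j$ in $\Omega$ is denoted by $\phi^j_t$.

Fix smooth action features $\psi:\mathcal U\to\mathbb R^p$. A scalar or vector function is *$\psi$-linear* if $w(x,u)=W(x)\psi(u)$ for a smooth matrix function $W$ on $\Omega$. The *affine case* is $\psi(u)=(1,u)$, with $p=m+1$.

**Assumption 1 (General position).** $k\ge p$, and for each $x\in\Omega$, any $p$ of the vectors $\psi(\mu_j(x))$ are linearly independent.

Under this assumption, for every set $J$ of $p$ indices there are smooth scalar functions $\lambda^J_{ij}$ such that every $\psi$-linear $w$ satisfies
$$
w_i=\sum_{j\in J}\lambda^J_{ij}w_j,\qquad i=1,\dots,k. \tag{1}
$$
Also, $\max_K\|W\|\le C\|w\|_{0,K}$, so estimates on the family $(w_j)$ extend to all actions in a compact set.

### 2.2 Off-policy Bellman Equation and Its Spurious Solutions

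For a weight $\beta>0$, define the window averages
$$
A_jw(x)=\frac1{\Delta t}\int_0^{\Delta t}\beta^\tau w_j(\phi^j_\tau(x))\,d\tau
$$
whenever the segment stays in $\Omega$, and write $Aw=(A_jw)$.

Given a target policy $\pi$, ICPI seeks $(v,c)$ for which the temporal-difference errors
$$
\delta_j(x)=\int_0^{\Delta t}\gamma^\tau\big[R^\pi-c^T(\mu_j-\pi)\big](\phi^j_\tau(x))\,d\tau+\gamma^{\Delta t}v(\phi^j_{\Delta t}(x))-v(x)
$$
vanish, where $R^\pi(x)=R(x,\pi(x))$. By the chain rule, $\delta_j=\Delta t\,A_jw$ for $\beta=\gamma$ and the affine residual
$$
w(x,u)=h(x,\pi(x),\nabla v)+\ln\gamma\cdot v+(F_{\rm c}^T\nabla v^T-c)^T(u-\pi(x)). \tag{2}
$$
The issue is therefore whether $Aw=0$ implies $w=0$.

**Example 1.** Let $n=m=1$, $f=u$, $\mathcal U=[1,3]$, and $\gamma<1$. Let $R=-S(u)$ for a bounded $u$-AC penalty with minimum $S(2)=0$. Every continuous policy has a bounded $C^1$ value function, and the usual verification argument gives uniqueness for the Hamilton–Jacobi–Bellman equation in this class. Thus the standing assumptions of Lee and Sutton (2017) hold.

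The policy $\pi=2$ is optimal, with $v_\pi=c_\pi=0$. Yet for the held actions $2$ and $3$, and for any $\Delta t$,
$$
v=0,\qquad c(x)=\gamma^{-x/3}\sin\frac{2\pi x}{3\Delta t}
$$
gives $\delta_1=\delta_2=0$. Their boundary condition concerns only $v$ and is satisfied. The "improved" policy $\sigma(c)$ differs from $2$ almost everywhere, so its value is strictly negative.

This failure is general. Call a smooth $\vartheta:\Omega\to\mathbb R$ a *clock* of a vector field $Y$ if $\nabla\vartheta\,Y=1$. Call it a clock of the environment if $\nabla\vartheta\,f(\cdot,u)=1$ for all $u$.

**Proposition 1.** Consider a control-affine environment in the affine case. Suppose that either

(a) $k=m+1$, Assumption 1 holds, and $f_1$ has a clock on $\Omega$; or

(b) the environment has a clock on $\Omega$, and the behaviors are arbitrary.

Then, for all $\Delta t,\beta>0$, there is an affine $w$ with $Aw=0$ and $w(x,\cdot)\ne0$ for a dense set of $x$. There are also control-affine environments $\tilde f\ne f$, arbitrarily close to $f$ on compact sets, with the same time-$\Delta t$ maps under all behaviors.

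**Proof.** In case (a), let $\chi$ be the affine function with $\chi_1=1$ and $\chi_j=0$ for $j>1$, and put $g=\chi f_1$. In case (b), put $\chi=1$ and $g=f$. Let $b=\sin(2\pi\vartheta/\Delta t)$. Direct integration shows that $w=\chi\beta^{-\vartheta}b$ satisfies $Aw=0$. The zero set of $b$ is nowhere dense because $\nabla\vartheta\ne0$.

Next, let $\tilde f=f+\big((1+\varepsilon b)^{-1}-1\big)g$ with $0<\varepsilon<1$. Each $\tilde f_j$ equals $f_j$ or $f_j/(1+\varepsilon b)$. In the second case the orbits are unchanged, and the clock advances by $\Delta t$ in time
$$
\int_{\vartheta}^{\vartheta+\Delta t}\Big(1+\varepsilon\sin\frac{2\pi a}{\Delta t}\Big)\,da=\Delta t. \qquad\square
$$

Every vector field has a clock near a point where it is nonzero. Hence $m+1$ behaviors always fail on small regions around such points.

### 2.3 Excitation Condition

Let $M=\Omega\times(\mathbb R^n\setminus\{0\})$. The *lift* of a vector field $Y$ to $M$ is
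$$
\hat Y(x,\xi)=(Y(x),\nabla Y(x)\xi).
$$
Lifting preserves brackets. The flow of $\hat f_j$ is $\hat\phi^j_t(x,\xi)=(\phi^j_t(x),\nabla\phi^j_t(x)\xi)$, which moves a state together with a small displacement.

**Definition 1.** A set $I$ of behaviors is *exciting at $x$* if the fields $\hat f_j$, $j\in I$, and their iterated brackets span $\mathbb R^{2n}$ at $(x,\xi)$ for every $\xi\ne0$.

**Assumption 2.** Every set of $k-p+1$ behaviors is exciting at every $x\in\Omega$.

A single behavior is never exciting, so this requires $k\ge p+1$. For $k=p+1$, it is a condition on pairs.

## 3 Identification with One Spare Behavior

If $Aw=0$, each $w_j$ can be transported along its own flow by multiples of $\Delta t$. By (1), any $p$ of them determine the others. We alternate these two operations until every displacement has been shortened. The difficulty is that we may choose the $p$ behaviors, but must then succeed along all of them.

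### 3.1 A Covering Lemma

**Lemma 1.** Suppose Assumption 2 holds, and let $O_0\subseteq M$ be open and meet every component of $M$. Let $O_{l+1}$ be the set of $z\in M$ such that, for at least $p$ indices $j$, the maximal integral curve of $\hat f_j$ through $z$ meets $O_l$. Then the sets $O_l$ are open and increasing, and their union is $M$.

**Proof.** Openness follows from continuity of the flows, and monotonicity from taking time zero. Suppose the closed set $Z=M\setminus\bigcup_lO_l$ is nonempty. Through each $z\in Z$, at most $p-1$ of the $k$ curves meet $\bigcup_l O_l$. Hence at least $k-p+1$ of them lie in $Z$.

Let $\mathcal N$ be the set of pairs $(z,\nabla g(z))$, where $g$ is smooth, $g|_Z$ has a local maximum at $z\in Z$, and $\nabla g(z)\ne0$. Since $Z$ contains no component of $M$, it has a boundary point in $M$. Taking $y\notin Z$ near that point and $g=-\|\cdot-y\|^2$ shows that $\mathcal N\ne\emptyset$.

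For $(z,\zeta)\in\mathcal N$, put $I(z,\zeta)=\{j:\zeta\hat f_j(z)=0\}$. This set contains every $j$ whose curve lies in $Z$, so it has at least $k-p+1$ elements. Choose $(z_*,\zeta_*)\in\mathcal N$ for which it has the fewest elements, and call that set $I$.

By continuity, $I(z,\zeta)\subseteq I$ on $\mathcal N\cap V$ for some open neighborhood $V$ of $(z_*,\zeta_*)$. By minimality, equality holds there. Thus each field $Y=\hat f_j$ with $j\in I$ satisfies
$$
\zeta Y(z)=0\quad\text{for all }(z,\zeta)\in\mathcal N\cap V. \tag{3}
$$
By Claim A.1 in Appendix A, the fields satisfying (3) are closed under brackets. Assumption 2 then gives $\zeta_*=0$, a contradiction. $\square$

### 3.2 Stability of the Window Averages

Define the transport operators
$$
T^j_tg(x)=G_j(t,x)\,g(\phi^j_t(x)),
$$
where $G_j=\beta^t$ for scalar functions and $G_j=(\nabla\phi^j_t(x))^{-1}$ for vector fields. In both cases, $T^j_tT^j_{t'}=T^j_{t+t'}$ wherever defined. Write $T_tw=(T^j_tw_j)$.

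**Lemma 2.** Suppose Assumptions 1 and 2 hold. Let $K\subset\Omega$ be compact, and let $B$ be a closed ball in its interior. There are $s_0\ge1$, $\Delta_1>0$, and a compact set $K'$ with $K\subseteq K'\subset\Omega$ such that, for each $s\ge s_0$,
$$
\|w\|_{s,K}\le C_s\Big(\|w\|_{0,B}+\frac1{\Delta t}\|T_{\Delta t}w-w\|_{s,K'}\Big) \tag{4}
$$
for all $\psi$-linear $w$ and all $\Delta t\le\Delta_1$.

**Proof.** *Step 1: times on the sampling grid.* Apply Lemma 1 with
$$
O_0=\{(x,\xi):x\in\operatorname{int}B,\ 0<\|\xi\|<1/2\}.
$$
The compact set $K\times\{\|\xi\|=1\}$ lies in some $O_\ell$. Call this compact set $Q_\ell$. We construct compact sets $Q_l\subset O_l$ by descending induction.

For each $z\in Q_{l+1}$, choose a set $J$ of $p$ indices and times $t_j^0$ with $\hat\phi^j_{t^0_j}(z)\in O_l$ for $j\in J$. These inclusions persist for starting points in a compact neighborhood of $z$ and times in closed intervals around $t_j^0$. Cover $Q_{l+1}$ by finitely many such neighborhoods, and let $Q_l$ be the union of all the resulting endpoints.

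Only finitely many neighborhoods and intervals occur in the whole construction. Hence all times are bounded by some $t_{\max}$, and all arcs project into a compact set $K'\supseteq K$. Choose $\Delta_1$ shorter than every interval, and small enough that the flows exist on $K'$ up to time $\Delta_1$. For $\Delta t\le\Delta_1$ and $z\in Q_{l+1}$, there are then $J$ and times
$$
t_j\in\Delta t\,\mathbb Z,\qquad |t_j|\le t_{\max},\qquad \hat\phi^j_{t_j}(z)\in Q_l\quad(j\in J).
$$

*Step 2: one stage.* Put $\rho=\Delta t^{-1}\|T_{\Delta t}w-w\|_{s,K'}$. Fix $z=(x,\xi)\in Q_{l+1}$, with $J$ and $t_j$ as above.

The function $e_j=T^j_{t_j}w_j-w_j$ is a telescoping sum of at most $t_{\max}/\Delta t$ terms of the form $\pm T^j_t(T^j_{\Delta t}w_j-w_j)$, with $t$ between $0$ and $t_j$. Its derivatives at $x$ up to order $s$ are therefore bounded by $C_s\rho$. By (1), for $y$ near $x$,
$$
w_i(y)=\sum_{j\in J}\lambda^J_{ij}(y)\big[G_j(t_j,y)\,w_j(\phi^j_{t_j}(y))-e_j(y)\big]. \tag{5}
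$$

Let $P_l$ be the projection of $Q_l$ to $\Omega$, and define
$$
a_l=\max_{(x,\xi)\in Q_l}\max_i\big\|\nabla^sw_i(x)[\xi,\dots,\xi]\big\|,\qquad b_l=\|w\|_{s-1,P_l}.
$$
Differentiate (5) $s$ times in the direction $\xi$. Apart from the terms containing $e_j$, the only terms with $s$ derivatives on $w_j$ are
$$
\lambda^J_{ij}(x)\,G_j(t_j,x)\,\nabla^sw_j(x')[\xi',\dots,\xi'],\qquad (x',\xi')=\hat\phi^j_{t_j}(z)\in Q_l.
$$
Their coefficients do not depend on $s$. Differentiating (5) also to lower orders, we obtain
$$
a_{l+1}\le C_*a_l+C_s(b_l+\rho),\qquad b_{l+1}\le C_s(b_l+\rho), \tag{6}
$$
where $C_*$ is independent of both $s$ and $\Delta t$.

*Step 3: absorption.* Since $Q_0\subset O_0$ and $B\subset K$, we have $a_0\le2^{-s}a_\ell$ and $b_0\le\|w\|_{s-1,B}$. Iterating (6) gives
$$
a_\ell\le C_*^\ell2^{-s}a_\ell+C_s(\|w\|_{s-1,B}+\rho),\qquad b_\ell\le C_s(\|w\|_{s-1,B}+\rho).
$$
Choose $s_0$ with $C_*^\ell2^{-s_0}\le1/2$, and absorb the term containing $a_\ell$. By polarization, $\|w\|_{s,K}\le C_s(a_\ell+b_\ell)$. Hence
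$$
\|w\|_{s,K}\le C_s(\|w\|_{s-1,B}+\rho).
$$
The interpolation inequality $\|w\|_{s-1,B}\le\eta\|w\|_{s,B}+C_{s,\eta}\|w\|_{0,B}$, with $\eta$ small, now yields (4). $\square$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every $\beta>0$ and compact $K\subset\Omega$, there are an integer $s\ge1$, a compact set $K'$ with $K\subseteq K'\subset\Omega$, and constants $C,\Delta_0>0$ such that
$$
\|w\|_{s,K}\le C\,\|Aw\|_{s+1,K'} \tag{7}
$$
for every scalar $\psi$-linear $w$ and every $\Delta t\le\Delta_0$. In particular, $Aw=0$ on $K'$ and a neighborhood of it implies $w=0$ on $K\times\mathcal U$.

**Proof.** Enlarge $K$ so that its interior contains a closed ball $B$, and apply Lemma 2 with $s=s_0$. Differentiating $A_jw$ along $f_j$ gives
$$
\nabla(A_jw)f_j+\ln\beta\cdot A_jw=\frac{T^j_{\Delta t}w_j-w_j}{\Delta t}.
$$
Thus the last term in (4) is at most $C\|Aw\|_{s+1,K'}$. For small $\Delta t$, the windows starting in $B$ stay in $K$, so
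$$
\|w\|_{0,B}\le\|Aw\|_{0,B}+C\Delta t\,\|w\|_{1,K}.
$$
Substitute both bounds into (4), and choose $\Delta_0$ small enough to absorb $C\Delta t\|w\|_{1,K}$. $\square$

The threshold $\Delta_0$ does not depend on $w$. One fixed window length therefore excludes smooth aliases of arbitrarily high frequency.

**Remark 1.** Ordinary accessibility cannot replace Assumption 2. For $f=u$, $\beta=1$, and the held actions $1,2,3$, the function $w=\sin(2\pi x/\Delta t)$ has $Aw=0$.

**Remark 2.** If $\beta<1$ and the entire future of $x$ under $\mu_j$ stays in a compact subset of $\Omega$, then $A_jw=0$ gives $w_j(x)=0$ simply by iterating $w_j=T^j_{\Delta t}w_j$. Theorem 1 needs neither discounting nor such coverage.

### 3.3 Existence of Exciting Behaviors

In this subsection the environment is analytic and control-affine, and $\psi(u)=(1,u)$. Let $\mathcal L$ be the Lie algebra generated by $f_{\rm d}$ and the columns of $F_{\rm c}$. Let $\mathcal L_0$ be the ideal generated by those columns. The environment is *accessible* if $\mathcal L$ has rank $n$ throughout $\Omega$, and *strongly accessible* if $\mathcal L_0$ does. It has *no redundant equilibrium actions* if
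$$
\text{for each }x\in\Omega,\text{ at most one }u\in\mathbb R^m\text{ satisfies }f(x,u)=0. \tag{8}
$$
Condition (8) holds if $F_{\rm c}$ has rank $m$. It also holds for every accessible environment with $m=1$.

**Theorem 2.** There is an integer $D_n$, depending only on $n$, such that the following statements hold for every $D\ge D_n$.

1. Suppose the environment is strongly accessible and satisfies (8). Then almost every $(m+2)$-tuple of polynomial behaviors of degree at most $D$ that satisfies Assumption 1 also satisfies Assumption 2.
2. Fix any $m+2$ held actions satisfying Assumption 1. Then Assumption 2 holds on $\mathbb R^n$ for almost every polynomial $(f_{\rm d},F_{\rm c})$ of degree at most $D$.

Here "almost every" refers to Lebesgue measure on the coefficients.

**Proof.** See Appendix B. $\square$

Call a family of behaviors *identifying* if, for every compact $K\subset\Omega$, every $\beta>0$, and all sufficiently small $\Delta t$, each affine $w$ with $Aw=0$ vanishes on $K\times\mathcal U$.

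**Corollary 1.** Let $\Omega$ be bounded and simply connected, and let the environment be accessible and satisfy (8). The following are equivalent.

1. Some finite family of behaviors is identifying.
2. The environment has no clock.
3. The environment is strongly accessible.
4. Some family of $m+2$ behaviors is identifying and satisfies (7).

**Proof.** Proposition 1(b) gives $1\Rightarrow2$.

For $2\Rightarrow3$, recall that in an accessible analytic system on a connected set, $\mathcal L_0$ has constant rank $n$ or $n-1$ (Sussmann and Jurdjevic, 1972). In the latter case, define a one-form $\alpha$ by $\alpha(\mathcal L_0)=0$ and $\alpha(f_{\rm d})=1$. For $Y,Z\in\mathcal L$, the functions $\alpha(Y)$ and $\alpha(Z)$ are constant, and $[Y,Z]\in\mathcal L_0$. Thus $d\alpha=0$, and a primitive of $\alpha$ is a clock.

For $3\Rightarrow4$, take $m+2$ interior actions in general position. Since $\Omega$ is bounded, all sufficiently small polynomial perturbations of them take values in $\mathcal U$ and satisfy Assumption 1. Apply Theorems 2 and 1. The implication $4\Rightarrow1$ is immediate. $\square$

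In particular, the corollary covers every controllable linear system whose input matrix has full column rank.

## 4 Consequences for RL in CTS

Assumptions 1 and 2 are in force in Sections 4.1–4.3.

### 4.1 Off-policy IPI

**Corollary 2.** In the $u$-AC setting with affine features, let $\pi$, $R^\pi$, $v$, and $c$ be smooth on $\Omega$. Take $K,K',s,\Delta_0$ from Theorem 1 with $\beta=\gamma$. For $\Delta t\le\Delta_0$, put $\epsilon=\Delta t^{-1}\|\delta\|_{s+1,K'}$. Then, on $K$,
$$
|h(x,\pi(x),\nabla v)+\ln\gamma\cdot v|+\|c-F_{\rm c}^T\nabla v^T\|\le C\epsilon,
$$
where $C$ depends on $(\pi,v,c)$ only through $\max_K\|\pi\|$. If also $\gamma<1$ and $K$ is forward invariant under $\pi$, then $|v-v_\pi|\le C\epsilon/|\ln\gamma|$ on $K$.

**Proof.** Apply Theorem 1 to (2). The two quantities being estimated are $w(x,\pi(x))$ and $\nabla_uw$. The last statement follows from
$$
v_\pi(x)-v(x)=\int_0^\infty\gamma^\tau w(X_\tau,\pi(X_\tau))\,d\tau
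$$
along the trajectory of $\pi$. $\square$

Under these conditions, an exact solution has $v=v_\pi$ and $c=c_\pi$ in the interior of $K$. ICPI then makes the same improvement there as on-policy IPI.

**Remark 3.** The residual of IAPI is $h(x,u,\nabla v)+\ln\gamma\cdot v-a(x,u)$. It is $\psi$-linear when $v$ is smooth and $1$, $f$, $R$, and the critic $a$ are $\psi$-linear. Theorem 1 therefore applies with $p+1$ behaviors, even for non-affine dynamics. The same holds for IQPI with its own weight $\beta$.

### 4.2 Recovery from a Finite-Action Decision Process

IPI observes the trajectory inside each window. Now suppose that only the endpoint and the accumulated reward are observed:
$$
\Phi_j(x)=\phi^j_{\Delta t}(x),\qquad r_j(x)=\int_0^{\Delta t}\gamma^\tau R_j(\phi^j_\tau(x))\,d\tau,
$$
where the $R_j$ are smooth. The pair $(\Phi,r)$ is a Markov decision process (MDP) with $k$ actions. Tildes denote the corresponding objects for a second problem $(\tilde f,\tilde R)$.

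**Theorem 3.** For every compact $K\subset\Omega$, there are an integer $s$ and a compact $K'\subset\Omega$ with the following property. For each $L>0$, there are $C,\Delta_0>0$ such that
$$
\|\tilde f-f\|_{0,K}+\|\tilde R-R\|_{0,K}\le\frac C{\Delta t}\Big(\|\tilde\Phi-\Phi\|_{s,K'}+\|\tilde r-r\|_{s,K'}\Big) \tag{9}
$$
whenever $\Delta t\le\Delta_0$, the differences $\tilde f-f$ and $\tilde R-R$ are $\psi$-linear, and $\tilde f_j,\tilde R_j$ and their derivatives up to order $s$ are bounded by $L$ on $\Omega$.

**Proof.** Let $s_1$ and $K_1$ be the integer and the data set given by Theorem 1 for $K$ and $\beta=\gamma$. Let $K_2\subset\Omega$ be a compact neighborhood of $K_1$, with a closed ball $B$ in its interior. Apply Lemma 2 for vector fields on $K_2$, at an order $s_2\ge\max(s_0,s_1+1)$. This defines $K'$. Put $s=s_2+1$ and $w=\tilde f-f$.

For small $\Delta t$, both flows move each point of $K'$ only within a small ball in $\Omega$, and their spatial derivatives up to order $s$ are uniformly bounded. Every vector field is invariant under its own flow, so
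$$
\nabla\Phi_j\,f_j=f_j\circ\Phi_j,\qquad \nabla\tilde\Phi_j\,\tilde f_j=\tilde f_j\circ\tilde\Phi_j.
$$
Consequently,
$$
T^j_{\Delta t}w_j-w_j=(\nabla\Phi_j)^{-1}\big[\tilde f_j\circ\Phi_j-\tilde f_j\circ\tilde\Phi_j+(\nabla\tilde\Phi_j-\nabla\Phi_j)\tilde f_j\big].
$$
The mean value formula gives $\|T_{\Delta t}w-w\|_{s_2,K'}\le C\|\tilde\Phi-\Phi\|_{s,K'}$.

Next, differentiating $\phi^j_{t-\tau}(\tilde\phi^j_\tau(x))$ in $\tau$ gives
$$
\tilde\phi^j_t(x)-\phi^j_t(x)=\int_0^t\nabla\phi^j_{t-\tau}(\tilde\phi^j_\tau(x))\,w_j(\tilde\phi^j_\tau(x))\,d\tau. \tag{10}
$$
For $x\in B$ and $t=\Delta t$, the integrand differs from $w_j(x)$ by at most $C\Delta t\|w\|_{1,K_2}$. Thus
$$
\|w\|_{0,B}\le\Delta t^{-1}\|\tilde\Phi-\Phi\|_{0,B}+C\Delta t\|w\|_{1,K_2}.
$$
Substitution into (4) and absorption yield
$$
\|\tilde f-f\|_{s_2,K_2}\le C\Delta t^{-1}\|\tilde\Phi-\Phi\|_{s,K'}. \tag{11}
$$

For the reward, write
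$$
\Delta t\,A_j(\tilde R-R)=\tilde r_j-r_j-\int_0^{\Delta t}\gamma^\tau\big(\tilde R_j\circ\tilde\phi^j_\tau-\tilde R_j\circ\phi^j_\tau\big)\,d\tau.
$$
By (10) and its derivatives, the $\|\cdot\|_{s_1+1,K_1}$ norm of the integral is at most $C\Delta t^2\|\tilde f-f\|_{s_2,K_2}$. Theorem 1 and (11) now give (9). $\square$

### 4.3 Learning at a Fixed Sampling Period

Let $\mathcal M$ be a class of problems containing the true one, with $\psi$-linear differences. Suppose that for each order $l\ge0$, the derivatives of $\tilde f_j$ and $\tilde R_j$ of order $l$ are bounded on $\Omega$, uniformly over $\mathcal M$. The class may be infinite-dimensional.

Given $K$, take $K'$ from Theorem 3, and cover it by a finite union $K''\subset\Omega$ of closed balls. Fix $\Delta t$ small enough that (9) holds and all the sampled MDPs are defined on $K''$.

Draw $N$ independent uniform pairs $(x,j)$ from $K''\times\{1,\dots,k\}$. For each, observe $(\Phi_j(x),r_j(x))$ with independent isotropic Gaussian noise of fixed variance. Let $(f_N,R_N)$ be a least-squares fit over a minimal $N^{-1/2}$-net of $\mathcal M$, taken in the uniform distance between sampled MDPs on $K''$.

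**Corollary 3.** For every $\varepsilon>0$,
$$
\mathbb E\big[\|f_N-f\|_{0,K}+\|R_N-R\|_{0,K}\big]=O(N^{-1/2+\varepsilon}).
$$

**Proof.** The sampled MDPs form a bounded set in $C^l$ on each ball, for every $l$. Hence the logarithm $H_N$ of the size of the net is $O(N^{n/(2l)})$ (Kolmogorov and Tikhomirov, 1959).

Let $g$ be the difference between the fitted and true sampled MDPs. The standard oracle inequality for least squares over a finite bounded class (see Wainwright, 2019, Chapters 13–14) gives
$$
\mathbb E\|g\|_{L^2}^2\le C(1+H_N)/N.
$$
For $l>s$, the Gagliardo–Nirenberg inequality on each ball gives
$$
\|g\|_{s,K'}\le C\|g\|_{L^2}^{1-\kappa}\|g\|_{l,K''}^{\kappa},\qquad \kappa=\frac{s+n/2}{l+n/2}.
$$
Apply (9) and Jensen's inequality, and take $l$ large. $\square$

The estimate covers actions that were never tried, and no term depending on $\Delta t$ remains as $N\to\infty$.

### 4.4 Summary and Discussions

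Table 1 collects the results for control-affine environments.

**Table 1.** Identification from windows of one length.

| Behaviors | Environment | Result |
|---|---|---|
| $m+1$ in general position | Any | Fails near each state where one of them moves |
| Any number | Has a clock | Fails |
| Almost any $m+2$ polynomial feedbacks in general position | Any analytic, strongly accessible one with (8) | Exact and stable |
| Any given $m+2$ held actions in general position | Almost every polynomial one | Exact and stable |
| Any three distinct held torques | Inverted pendulum | Exact and stable |

The positive results concern stationary behaviors and smooth unknowns. The threshold $\Delta_0$ and the order $s$ depend on the environment, the behaviors, and $K$. They come from compactness and are not computed here. The estimator in Corollary 3 is not claimed to be computationally efficient, and convergence of policy iteration is a separate question.

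## 5 Inverted-Pendulum Example

The model of Lee and Sutton (2017) is
$$
f_{\rm d}(x)=(x_2,\ 9.8\sin x_1-bx_2),\qquad F_{\rm c}(x)=(0,\ -\cos x_1),\qquad b=0.01.
$$
Their ICPI simulation uses two held torques.

**Proposition 2.** Any three distinct held torques satisfy Assumptions 1 and 2 on every connected open $\Omega\subseteq\mathbb R^2$.

**Proof.** Assumption 1 is immediate. Any two distinct torques generate the full Lie algebra $\mathcal L$, so it suffices to show that its lift has rank four.

For a function $a(x_1)$, put
$$
Y_a=(0,a),\qquad Z_a=[f_{\rm d},Y_a]=(-a,\ a'x_2+ba).
$$
Then $[Z_a,Y_a]=Y_{-2aa'}$. Hence $Y_a,Z_a\in\mathcal L$ for all $a$ in the span of $\cos x_1$ and $\sin2x_1$. The Wronskian of these two functions is $2\cos^3x_1$. Where $\cos x_1\ne0$, we can therefore prescribe $(a,a')=(1,0)$ or $(0,1)$.

At such a point, linear combinations of $\hat Y_a$, $\hat Z_a$, and $\hat f_{\rm d}$ give successively
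$$
(0,1,0,0),\quad(0,0,0,\xi_1),\quad(1,0,0,0),\quad(0,0,-\xi_1,\xi_2),\quad(0,0,\xi_2,-b\xi_2).
$$
These vectors span $\mathbb R^4$ whenever $\xi\ne0$.

Every trajectory starting on a line $\cos x_1=0$ leaves it immediately, since either $\dot x_1\ne0$ or $\ddot x_1=\pm9.8$. The rank of a Lie algebra of analytic fields is constant along their integral curves (Nagano, 1966). Hence the rank is four on these lines as well. $\square$

Thus, on any compact region and for every sufficiently small fixed period, the MDP with torques $\{-5,0,5\}$ determines the pendulum among all smooth control-affine models satisfying the bounds in Theorem 3.

## 6 Conclusions

For functions affine in an $m$-dimensional action, $m+1$ behaviors suffice for interpolation but leave room for aliasing. One more behavior couples the flows through a linear relation. Under the excitation condition, this coupling makes the window averages stably invertible. For accessible analytic environments satisfying (8), on a bounded simply connected region, a clock is the only obstruction to choosing such behaviors. This restores the equivalence of on- and off-policy evaluation, and it allows a CTS problem to be recovered exactly from one finite-action MDP.

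## Appendix

### A Completion of the Proof of Lemma 1

The following is a local form of the result of Bony and Hörmander.

**Claim A.1.** If smooth fields $Y$ and $Y'$ satisfy (3), then so does $[Y,Y']$.

**Proof.** Let $(z_0,\zeta_0)\in\mathcal N\cap V$, with associated function $g$. Choose a small closed ball $B_0\subset M$ centered at $z_0$ such that $g\le g(z_0)$ on $Z\cap B_0$. For $a=1,2$, put
$$
g^a_t=(g-a\|\cdot-z_0\|^2)\circ e^{-tY},\qquad m_a(t)=\max_{Z\cap B_0}g^a_t.
$$
At $t=0$, the only maximizer is $z_0$. For small $t$, every maximizer $z$ is therefore near $z_0$, and $(z,\nabla g^a_t(z))\in\mathcal N\cap V$.

The function $m_a$ is Lipschitz. Wherever it is differentiable, (3) gives
$$
m_a'(t)=-\nabla g^a_t(z)\,Y(z)=0.
$$
Thus $m_1(t)=m_2(t)=g(z_0)$ for small $t$. If $z_t$ maximizes $g^2_t$, then
$$
g(z_0)\ge g^1_t(z_t)=g(z_0)+\|e^{-tY}z_t-z_0\|^2,
$$
so $z_t=e^{tY}z_0$. It follows that $(z_t,\zeta_0\nabla e^{-tY}(z_t))\in\mathcal N\cap V$. Applying (3) to $Y'$ gives
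$$
\zeta_0\,\nabla e^{-tY}(z_t)\,Y'(z_t)=0.
$$
The derivative at $t=0$ is $\zeta_0[Y,Y'](z_0)=0$. $\square$

### B Proof of Theorem 2

Let $E=\mathbb R^n\times\mathbb R^{n\times n}$, and write $j^1Y(x)=(Y(x),\nabla Y(x))\in E$. Set
$$
l=n\big(n+(\dim E)^2\big),\qquad D_n=l+2.
$$
Let $\Theta$ be the coefficient space of pairs $(\mu_1,\mu_2)$ of polynomial maps of degree at most $D$. For $\theta\in\Theta$, let $E_\theta(x)$ be the span of $j^1Y(x)$ over the Lie algebra generated by $f_1$ and $f_2$. If $E_\theta(x)=E$, the pair is exciting at $x$.

**Lemma B.1.** Let the environment be analytic, control-affine, and strongly accessible. For almost every $\theta$, we have $E_\theta(x)=E$ at every $x$ where $f_1$ and $f_2$ do not both vanish.

**Proof.** *Step 1: invariant exceptional sets.* Local diffeomorphisms act on first jets of vector fields. They therefore act on
$$
\mathcal B=\Omega\times\{\text{$d$-dimensional subspaces of }E\}.
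$$
Each vector field $Y$ on $\Omega$ induces a field $Y^\#$ on $\mathcal B$. Its value over $x$ depends linearly on the derivatives of $Y$ at $x$ up to order two, and $[Y,Z]^\#=[Y^\#,Z^\#]$.

The flows of $f_1$ and $f_2$ preserve the family $E_\theta(x)$. Indeed, for $Y$ in the Lie algebra, the pullback jet $j^1((\phi^i_t)^*Y)(x)$ is analytic in $t$. Its derivatives at zero are jets of iterated brackets, so it stays in $E_\theta(x)$. Reversing time gives equality of the transported spaces.

Fix $d<\dim E$. Let $\mathcal S$ be the set of $(x,\theta)$ such that $\dim E_\theta(x)=d$ and $f_1(x),f_2(x)$ are not both zero. We use two standard facts.

- The common zero set of any family of analytic functions on a fixed domain is locally defined by finitely many of them (Frisch, 1967). Applied to minors, this shows that $\mathcal S$ is semianalytic.
- The points where a subanalytic set is an analytic manifold of top dimension form a subanalytic set, and the remainder has lower dimension (Bierstone and Milman, 1988, Section 7).

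Removing these regular parts successively writes $\mathcal S$ as a finite union of analytic submanifolds $\Sigma$. Each is invariant under the local flows of $f_1$ and $f_2$, because $\mathcal S$ is invariant and the construction is intrinsic. By Sard's theorem, it suffices to show that the projection $\Sigma\to\Theta$ is nowhere a submersion.

*Step 2: varying one behavior.* Suppose it is a submersion at $(x_0,\theta_0)$. By symmetry, assume $f_1(x_0)\ne0$. We work in a small neighborhood where this remains true.

The fibers $\Sigma_\theta$ are manifolds of some dimension $q$, with $1\le q\le n$. The graphs
$$
\Gamma_\theta=\{(x,E_\theta(x)):x\in\Sigma_\theta\}\subset\mathcal B
$$
depend smoothly on $\theta$, since $d$ fixed brackets span $E_\theta(x)$ on $\Sigma$ near the chosen point. Both $f_1^\#$ and $f_2^\#$ are tangent to them.

Write $\Gamma_\theta=\{H_\theta=0\}$, where $H_\theta$ is a submersion into $\mathbb R^\varkappa$ depending smoothly on $\theta$, with $\varkappa\le n+(\dim E)^2$. Tangency gives
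$$
f_i^\#H_\theta=P_{i,\theta}H_\theta,\qquad i=1,2,
$$
for smooth matrices $P_{i,\theta}$.

Keep $\mu_1$ fixed and replace $\mu_2$ by $\mu_2+\varepsilon\nu$, where $\nu$ is any polynomial map of degree at most $D$. Differentiate at $\varepsilon=0$ and restrict to $\Gamma=\Gamma_{\theta_0}$. With $\dot H=\partial_\varepsilon H|_\Gamma$, this gives
$$
f_1^\#\dot H=P_1\dot H,\qquad \Lambda\nu:=\big((F_{\rm c}\nu)^\#H\big)\big|_\Gamma=P_2\dot H-f_2^\#\dot H. \tag{B.1}
$$
The matrices $P_1,P_2$ do not depend on $\nu$. Identifying $\Gamma$ with $\Sigma_{\theta_0}$, we see that $\Lambda$ is a linear differential operator of order at most two, evaluated along $\Sigma_{\theta_0}$.

*Step 3: counting jets.* We claim that $\Lambda=0$. Otherwise, choose a nonzero scalar entry of $\Lambda$ and a point $x_1\in\Sigma_{\theta_0}$ where its highest-order part is nonzero. Extend its coefficients off $\Sigma_{\theta_0}$, keeping the same order.

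Taylor coefficients can be solved for recursively in a noncharacteristic direction. Hence this entry attains every $l$-jet on $\Sigma_{\theta_0}$ at $x_1$, using polynomials of degree at most $l+2$. The $l$-jets of $\Lambda\nu$ therefore span a space of dimension at least $\binom{l+q}{q}$.

On the other hand, the first equation in (B.1) determines the $(l+1)$-jet of $\dot H$ from its restriction to a hypersurface of $\Gamma$ transverse to $f_1^\#$. The second equation then determines the $l$-jet of $\Lambda\nu$. So the same dimension is at most $\varkappa\binom{l+q}{q-1}$. But
$$
\binom{l+q}{q}=\frac{l+1}{q}\binom{l+q}{q-1},\qquad l+1>q\varkappa.
$$
This contradiction proves $\Lambda=0$.

*Step 4: strong accessibility.* Let $\mathfrak g$ be the Lie algebra of smooth fields $Y$ near $x_0$ for which $Y^\#$ is tangent to $\Gamma$. By Step 3, it contains $F_{\rm c}\nu$ for every smooth $\nu$. It also contains $f_{\rm d}=f_1-F_{\rm c}\mu_1$.

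The fields $Y$ such that $\eta Y\in\mathfrak g$ for every smooth scalar $\eta$ form an ideal of $\mathfrak g$, because
$$
\eta[Z,Y]=[Z,\eta Y]-(\nabla\eta\,Z)Y.
$$
This ideal contains $\mathcal L_0$, which has rank $n$. Thus $\mathfrak g$ contains every smooth field near $x_0$.

The flow of any such field $Z$ therefore preserves $\Gamma$ locally. Pulling back $j^1f_1$ and differentiating in time gives $j^1[Z,f_1](x_0)\in E_{\theta_0}(x_0)$. Since $f_1(x_0)\ne0$, flow-box coordinates show that every field near $x_0$ has the form $[Z,f_1]$. Hence $E_{\theta_0}(x_0)=E$, contradicting $d<\dim E$. $\square$

**Proof of Theorem 2.** For the first statement, apply Lemma B.1 to each of the finitely many pairs of behaviors. Assumption 1 gives $\mu_i(x)\ne\mu_j(x)$, so (8) excludes common zeros of $f_i$ and $f_j$.

For the second, apply Lemma B.1 to the auxiliary environment $\dot x=u\in\mathbb R^n$. Almost every pair of polynomial vector fields of degree at most $D$ is then exciting away from its common zeros. Almost every pair also has no common zero. Indeed, once the nonconstant coefficients are fixed, the constant terms that produce a common zero lie in a smooth image of $\mathbb R^n$ in $\mathbb R^{2n}$, which is a null set.

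Finally, for distinct held actions, the map $(f_{\rm d},F_{\rm c})\mapsto(f_i,f_j)$ is a linear surjection between the coefficient spaces. Preimages of null sets are null, which proves the statement. $\square$
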